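# Residuals-Based Contextual Distributionally Robust Optimization with Decision-Dependent Radii: Optimal Certificates under Unknown Error Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residuals-based Wasserstein model of Zhu, Yu and Bayraksan for contextual optimization with decision-dependent uncertainty, when the regression function is $\beta$-Hölder in $d$ variables. We replace its fixed radius by a data-driven, decision-dependent one. The resulting finite sample certificate holds simultaneously for all covariates, decisions and costs. It requires no assumption on how past decisions were chosen, and no density, symmetry or shape assumption on the errors. Its gap depends only on the data coverage near an optimal decision. Its regression term adapts to the unknown error law and, for scalar errors, is locally minimax optimal at every law. The classical exponent $\beta/(d+2\beta)$ improves to $\beta/(d+\beta)$ for uniform or exponential errors, and to $\beta/d$ for errors with an atom. For bounded isotropic errors in $m$ dimensions, this adaptation is possible if and only if $\beta m\le d$.

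## 1. Introduction

A firm that sets prices from historical data faces demand that depends on market conditions and on the price itself. Its records may cover some prices well and others not at all. Its demand shocks may be bounded, skewed or discrete. Both features affect how accurately the cost of a decision can be certified. We study this question for the decision-dependent contextual stochastic program

$$
v^*(x):=\min_{z\in\mathcal Z}\Big\{g(z,x):=\mathbb E\big[c(z,f^*(x,z)+\epsilon)\big]\Big\},\tag{DD-CSP}
$$

where $x\in\mathbb R^{d_x}$ is a covariate, $z\in\mathbb R^{d_z}$ is the decision, and both $f^*$ and the law of $\epsilon\in\mathbb R^{d_y}$ are unknown.

Zhu, Yu and Bayraksan [22] approximate this problem by distributionally robust optimization (DRO). They fit $f^*$, add the residuals to the prediction, and optimize against a Wasserstein ball around the resulting scenarios. Their central result is a finite sample certificate: with probability $1-\alpha$, the robust optimal value bounds the true cost of the robust decision. Their rate of convergence is the radius of the ball, which is a regression term plus a sampling term.

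That regression term is fixed before the data are seen and is the same for all decisions. It is therefore dictated by the least explored decision and the least favorable error law. For $\beta$-Hölder $f^*$ in $d=d_x+d_z$ variables, it is at best of order $n^{-\beta/(d+2\beta)}$ once Gaussian errors are allowed. It does not tend to zero if an open set of decisions is never tried. The design of decision-dependent radii is left open in [22]. We construct such a radius and remove both limitations.

### 1.1. Related Work

The certificate in [22] builds on [15] and on the decision-independent analysis in [13]. Sun and Yu [18] later proved consistency of the non-robust model for several nonparametric regressors. Gao [7] and Le and Malick [14] reduce the sampling term for restricted cost classes. Our subject is the regression term.

Adaptation to an unknown error law goes back to Stone [17] and earlier. We take the smoothed Fisher information, and the device of adding noise to the observations, from work on location estimation [9, 10]. Adaptive location estimators attaining or nearly attaining two-point testing rates are known under symmetry and shape constraints [3, 20]. Compton and Valiant [3] show that symmetry and unimodality alone do not suffice.

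In nonparametric regression, fast rates are known when the errors concentrate near an endpoint of their support [4, 12]. Young, Shah and Samworth [21] adapt through an estimated conditional score, without assuming independent errors. Estimators built from robust tests have general guarantees in averaged Hellinger loss [1, 2]. A certificate needs more, namely an observable bound on the uniform error, and we obtain one without shape constraints.

Design-dependent regression rates appear in [6]. That a pessimistic rule pays only for the uncertainty at the optimum is familiar from offline reinforcement learning [11].

### 1.2. Contributions

First, we prove a simultaneous certificate that is valid for every design, including adaptively chosen decisions (Theorem 3.5). This also addresses a gap in [22], where a pointwise regression bound is applied at a data-dependent decision (Remark 3.6).

Second, we bound the radius in terms of the local design density and the actual error law. Suppose the design density is at least $w$ near an optimal decision. Under the conditions of Corollary 3.7, at risk level $1/n$, the gap is of order $(\log n/(nw))$ raised to the following power.

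| Error law (unknown to the method) | Exponent |
|---|---|
| Any sub-Gaussian law | $\beta/(d+2\beta)$ or better |
| Uniform on an interval or a convex body | $\beta/(d+\beta)$ |
| Any sub-Gaussian law with an atom | $\beta/d$ |

Third, we prove matching lower bounds against all decision rules (Theorem 5.1). We also show that our condition on smoothness and dimension cannot be weakened for bounded errors (Theorem 5.2).

These results are statistical. Our calibration algorithm is a finite search that does not run in polynomial time, and we claim no improvement for parametric regression.

## 2. Problem Formulation

### 2.1. Preliminaries and Setting

Write $u=(x,z)$ and assume $\mathcal X\times\mathcal Z\subseteq U:=[0,1]^d$. We observe $n\ge2$ pairs $(u^k,y^k)$ with $u^k\in U$ and

$$y^k=f^*(u^k)+\epsilon^k .$$

Each $\epsilon^k$ has the centered law $P_\epsilon$ and is independent of $(u^1,\epsilon^1,\dots,u^{k-1},\epsilon^{k-1},u^k)$. The points $u^k$ may depend on the past in any way. A set $V$ has *coverage* $w$ if, for every $k$, the conditional law of $u^k$ given the past dominates $w$ times Lebesgue measure on $V$.

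Let $P_u$ be the law of $f^*(u)+\epsilon$, and let $\mathcal Y$ be a known closed convex set that supports every $P_u$. We assume that $g$ is finite and that the minima over $z$ are attained.

**Notation.** We write $d_{W,p}$ for the $p$-Wasserstein distance, $p\in[1,\infty)$, and $|V|$ for volume. Set $\operatorname{osc}_V f:=\sup_{u,u'\in V}\|f(u)-f(u')\|$. The Hellinger distance is $H(P,Q):=\|\sqrt{dP}-\sqrt{dQ}\|_2$, and $H^2$ is jointly convex. For a law or density $Q$, put

$$|t|_Q:=H\big(Q,Q(\cdot-t)\big).$$

This function of $t$ is even and subadditive. A number is *dyadic* if it is an integer power of $2$. For a risk level $\alpha\in(0,1)$, set

$$\gamma:=d/\beta,\qquad \ell:=\lceil\log(8d_yn^3/\alpha)\rceil .$$

### 2.2. Formulation

Let $\mathcal V$ be the set of closed dyadic subcubes of $U$ with volume at least $1/n$. A *window* is a pair $W=(V,N)$ with $V\in\mathcal V$ and an integer $1\le N\le n/2$. There are at most $n^2$ windows. A window is *available* if at least $N$ of the points $u^k$, $k\le n/2$, lie in $V$. In that case, $I_W$ denotes the first $N$ such indices.

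Whether $u^k\in V$ is decided before $\epsilon^k$ is drawn. Hence the successive visits to $V$ inherit the independence property of Section 2.1. In proofs, we complete an unavailable window with fictitious visits that have fresh errors, so that we never condition on availability.

For each available window, Section 4 supplies a fit $\hat f_W$ and a number $\hat\rho_W$ intended to bound $\operatorname{osc}_V(\hat f_W-f^*)$. Define

$$
\hat P_W(u):=\frac1N\sum_{k\in I_W}\delta_{\operatorname{proj}_{\mathcal Y}(\hat f_W(u)+y^k-\hat f_W(u^k))},\qquad \hat\xi_W:=\hat\rho_W+\kappa_N,
$$

where $\kappa_N$ is the sampling term of Assumption 3.4 below.

At each $u$, select an available window with $u\in V$ and the smallest $\hat\xi_W$. Denote its center by $\hat P_n(u)$ and its radius by $\hat\xi_n(u)$. The model is

$$
\hat v_n(x):=\min_{z\in\mathcal Z}\hat g_n(z,x),\qquad
\hat g_n(z,x):=\sup_{\substack{Q\in\mathcal P(\mathcal Y)\\ d_{W,p}(Q,\hat P_n(x,z))\le\hat\xi_n(x,z)}}\mathbb E_Q[c(z,Y)],
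$$

and $\hat z_n(x)$ denotes a minimizer. Within a single window, this is the model of [22].

## 3. Theoretical Guarantees

We treat the coordinates of $Y$ in blocks of size $m$, either separately ($m=1$) or jointly ($m=d_y$). The error laws of the blocks are denoted by $P_j$.

### 3.1. The Critical Scale of an Error Law

Let $\lambda(y):=\prod_{i=1}^m(4\cosh^2(y_i/2))^{-1}$ be the logistic density, whose coordinates have variance $\pi^2/3<4$. Put $\lambda_s:=s^{-m}\lambda(\cdot/s)$. For a law $P$ on $\mathbb R^m$ and a unit vector $\omega$, define

$$
q_s:=P*\lambda_s,\qquad J_\omega(s):=s^2\int\frac{(\partial_\omega q_s)^2}{q_s},\qquad J(s):=\max_\omega J_\omega(s).
$$

For $a>0$, the *critical scale* is

$$s^*(P,a):=\min\{s\text{ dyadic}:\ s^\gamma J(s)\ge a\}.$$

To interpret it, note that $f^*$ is within $s$ of a polynomial on a cube of volume about $s^\gamma$. Such a cube holds about $nws^\gamma$ observations, each carrying information $J(s)$ about a shift of size $s$. We will therefore take $a$ of order $\ell/(nw)$.

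Fix a constant $\iota\in(0,1]$. We call $P$ *isotropic up to* $\bar s$ if $J_\omega(s)\ge\iota^2J(s)$ for all $\omega$ and all dyadic $s\le\bar s$. When $m=1$, every law is isotropic.

**Lemma 3.1.** *Suppose $\int\|y\|^2dP\le\sigma^2$, and write $q=q_s$.*

*(a) The function $\log q$ is $(\sqrt m/s)$-Lipschitz, and $s^2/(\sigma^2+4s^2)\le J_\omega(s)\le1$.*

*(b) We have $J(s)\le4J(s/2)$, and $|\tau s\omega|_q\le\frac\tau2\sqrt{J_\omega(s)}$ for $\tau\ge0$.*

*(c) For $0\le\tau\le m^{-1/2}$, we have $|\tau s\omega|_q\ge\frac13\big(\tau\sqrt{J_\omega(s)}-2\tau^2\sqrt{J(s/2)}\big)$.*

*Proof.* Let $\tilde\lambda(y):=\prod_i(\pi\cosh y_i)^{-1}$, and scale it like $\lambda$. The identity of characteristic functions

$$\frac{\pi t}{\sinh\pi t}=\frac{\pi t/2}{\sinh(\pi t/2)}\cdot\frac1{\cosh(\pi t/2)}$$

gives $q=q_{s/2}*\tilde\lambda_s$. The scores of $\lambda$ and $\tilde\lambda$ have independent centered coordinates bounded by $1$. This gives the Lipschitz claim and bounds their directional Fisher informations by $1$.

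By Cauchy–Schwarz, convolution does not increase Fisher information. Hence $J_\omega\le1$ and $J(s)\le4J(s/2)$. The lower bound in (a) is Cauchy–Schwarz applied to $\int\langle\omega,y\rangle\,\partial_\omega q=-1$. The second claim of (b) follows by integrating $\partial_\omega\sqrt q$ along the shift.

For (c), apply Cauchy–Schwarz to $\partial_\omega^2q=\partial_\omega q_{s/2}*\partial_\omega\tilde\lambda_s$ to obtain

$$\int\frac{(\partial_\omega^2q)^2}{q}\le\int\frac{(\partial_\omega q_{s/2})^2}{q_{s/2}}\int\frac{(\partial_\omega\tilde\lambda_s)^2}{\tilde\lambda_s}\le\frac{4J(s/2)}{s^4}.$$

Shifts of length at most $s/\sqrt m$ change $q$ by a factor of at most $e$. Taylor's formula therefore gives

$$\|q(\cdot+\tau s\omega)-q\|_{L^2(1/q)}\ge\tau\sqrt{J_\omega(s)}-\sqrt e\,\tau^2\sqrt{J(s/2)}.$$

The claim follows because $\sqrt{q(\cdot+\tau s\omega)}+\sqrt q\le3\sqrt q$. ∎

Set $G:=2^{\gamma/2}$, $\tau_0:=1/(4G\sqrt m)$ and $\eta:=\sqrt{as^{-\gamma}}$. For dyadic $s\le s^*=s^*(P,a)$, the minimality of $s^*$ and part (b) give

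$$J(s/2)\le G^2\eta^2,\qquad J(s)\le4G^2\eta^2,\qquad |t|_{q_s}\le G\eta\|t\|/s.\tag{3.1}$$

At $s=s^*$, part (c) then gives

$$\max_\omega|\tau_0s\omega|_{q_s}\ge\tau_0\eta/6.\tag{3.2}$$

Part (a) shows that $s^*$ exists and that

$$a^{1/\gamma}\le s^*\le2\big((\sigma^2+4)a\big)^{1/(\gamma+2)},\tag{3.3}$$

where the upper bound requires $(\sigma^2+4)a\le1$.

We say that $P$ has *order* $\mu\in(0,2]$ if it has a density and $|t|_P^2\asymp\|t\|^\mu$ as $t\to0$. It has *order* $0$ if it has an atom. Direct calculation gives order $2$ for nondegenerate Gaussian laws. It gives order $1$ for exponential laws and for uniform laws on convex bodies.

**Lemma 3.2.** *Let $P$ have a density and let $\mu\in(0,2]$. Suppose $|t|_P^2\le A\|t\|^\mu$ for all $t$, and $|t|_P^2\ge c_1A\|t\|^\mu$ for $\|t\|\le t_1$. Then $J_\omega(s)\asymp As^\mu$ for all $\omega$ and $s\le c_2t_1$, where $c_2$ and the implied constants depend only on $(c_1,\mu,m)$.*

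*Moreover, any law of order $\mu\in[0,2]$ is isotropic at small scales for some $\iota>0$, and satisfies $s^*(P,a)\asymp a^{1/(\gamma+\mu)}$ as $a\to0$.*

*Proof.* Let $\varphi$ be the density and $\zeta\sim\lambda$. Then

$$\partial_\omega q_s(y)=\tfrac12\int\big(\varphi(y-t)-\varphi(y+t)\big)\,\partial_\omega\lambda_s(t)\,dt .$$

Factor the bracket as a difference of squares, use $|\partial_\omega\lambda_s|\le\sqrt m\lambda_s/s$, and apply Cauchy–Schwarz. This gives $J_\omega(s)\le m\,\mathbb E|2s\zeta|_P^2\le CAs^\mu$.

By convexity, $H^2(P,q_s)\le\mathbb E|s\zeta|_P^2\le CAs^\mu$. For $\tau s\le t_1$, Lemma 3.1(b) yields

$$\tfrac\tau2\sqrt{J_\omega(s)}\ge|\tau s\omega|_P-2H(P,q_s)\ge\big(\sqrt{c_1\tau^\mu}-2\sqrt C\big)\sqrt{As^\mu}.$$

Taking $\tau$ to be a large constant proves the lower bound. This also settles laws of positive order.

Suppose now that $P$ has an atom of mass $b_0$ at $y_0$. By dominated convergence, $s^mq_s(y_0+sy)\to b_0\lambda(y)$ as $s\to0$, together with its gradient. Fatou's lemma along convergent sequences of directions gives $\liminf_{s\to0}\min_\omega J_\omega(s)>0$. Since $J\le1$, the claim for $\mu=0$ follows. ∎

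### 3.2. Finite Sample Certificate Guarantee

Let $b:=\lceil\beta\rceil-1$. The class $\mathcal H(L)$ consists of maps on $U$ whose coordinates have all partial derivatives of orders $0,\dots,b$ bounded by $L$, with those of order $b$ being $(\beta-b)$-Hölder with constant $L$.

**Assumption 3.3.** For known $\beta,L,\sigma>0$ and $r\in[2,\infty]$, we have $f^*\in\mathcal H(L)$, the $L^r$ norm of $\|\epsilon\|$ is at most $\sigma$, and

$$\gamma\ge\gamma_0:=m(1+2/r).$$

For $m=1$, Lipschitz $f^*$ and $d\ge2$, a variance bound suffices. For bounded errors, the condition reads $\beta m\le d$.

**Assumption 3.4.** There are known numbers $\kappa_N$ such that the empirical law of $N$ independent errors is within $d_{W,p}$-distance $\kappa_N$ of $P_\epsilon$ with probability at least $1-e^{-\ell}$.

The concentration assumption of [22] supplies such numbers. When $N\asymp n$ and $\alpha\le1/n$, they have the same order as the sampling term there.

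**Theorem 3.5 (Finite sample certificate guarantee).** *Suppose Assumptions 3.3 and 3.4 hold. Let $K$ be the constant of Section 4, which depends only on $(\beta,L,d,m,\sigma,r,\iota)$. With probability at least $1-\alpha$, the following statements hold simultaneously.*

*(i) For every $u\in U$,*
$$d_{W,p}(\hat P_n(u),P_u)\le\hat\xi_n(u).$$
*Hence $g(z,x)\le\hat g_n(z,x)$ for all $x$, $z$ and all costs. In particular, $g(\hat z_n(x),x)\le\hat v_n(x)$ for all $x$.*

*(ii) Let $V\in\mathcal V$ have coverage $w>0$, and put $s_j:=s^*\big(P_j,20K\ell/(nw)\big)$. Suppose that, for each block $j$, we have $s_j\le1$ and $s_j^{\gamma-\gamma_0}\le|V|$, and $P_j$ is isotropic up to $s_j$. Then*
$$\hat\xi_n(u)\le\Big(\sum_js_j^2\Big)^{1/2}+\kappa_{\lfloor nw|V|/10\rfloor}\qquad\text{for all }u\in V.$$

*Proof.* For each window $(V,N)$ we exclude three events.

1. The exceptional event of Proposition 4.3 occurs for some block. This has probability at most $6nd_ye^{-\ell}$.
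2. The bound of Assumption 3.4 fails for the errors of the window. This has probability at most $e^{-\ell}$.
3. The window is unavailable, although $N\ge\ell$ and $V$ has coverage $10N/(n|V|)$.

In the third case, the number $T$ of visits to $V$ in the first half of the sample satisfies $\mathbb Ee^{-T}\le\exp(-(1-e^{-1})10N/3)\le e^{-2N}$. Thus $\mathbb P\{T<N\}\le e^{-\ell}$. The total excluded probability is at most $8d_yn^3e^{-\ell}\le\alpha$.

Consider an available window and $u\in V$. Projection onto $\mathcal Y$ is nonexpansive, so the $k$th scenario differs from $f^*(u)+\epsilon^k$ by at most

$$\|(\hat f_W-f^*)(u)-(\hat f_W-f^*)(u^k)\|\le\hat\rho_W,$$

by Proposition 4.3(a). The triangle inequality gives $d_{W,p}(\hat P_W(u),P_u)\le\hat\xi_W$. This holds for every available window, and hence for the selected one, which proves (i).

For (ii), take $N=\lfloor nw|V|/10\rfloor$. By (3.3), $20K\ell/(nw)\le s_j^\gamma\le|V|$. Therefore $N\ge nw|V|/20\ge K\ell$, and the window is available. Also $K\ell|V|/N\le20K\ell/(nw)$. Since $s^*(P_j,a)$ is nondecreasing in $a$, Proposition 4.3(b) gives $\hat\rho_W^2\le\sum_js_j^2$. ∎

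Part (i) uses neither coverage nor isotropy. One may therefore split $\alpha$ among several admissible choices of $(m,\iota)$ and keep the smallest radius. Trying all $\iota\in\{1,1/2,\dots,1/n\}$ changes $\ell$ only by a constant factor.

**Remark 3.6.** A pointwise regression bound, as assumed in [22], does not by itself imply a certificate. Take $\mathcal Z=[0,1]$, $c(z,y)=y$, $f^*=0$, $p=1$, a uniform design and standard normal errors. Let

$$\hat f_n(x,z)=-(1-n^4|z-\Theta|)_+,$$

where $\Theta$ is independent and uniform on $[0,1]$. This fit is bounded by $1$. With probability $1-O(n^{-3})$, it is exact at any given $z$ and at all training points. The assumptions of [22] thus hold with a radius tending to zero at each fixed $\alpha$. Yet the robust optimal value tends to $-1$, while every decision has true cost $0$.

### 3.3. Rate of Convergence and Finite Sample Solution Guarantee

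Let $z^*$ solve (DD-CSP) at $x$, and suppose $c(z^*,\cdot)$ is $L_1$-Lipschitz. On the event of Theorem 3.5, every law in the ball at $(x,z^*)$ is within $2\hat\xi_n(x,z^*)$ of the true law. Hence

$$v^*(x)\le g(\hat z_n(x),x)\le\hat v_n(x)\le v^*(x)+2L_1\hat\xi_n(x,z^*).\tag{3.4}$$

**Corollary 3.7 (Rate of convergence).** *Let $p=1$, $f^*\in\mathcal H(L)$ and $\gamma>\max\{d_y,2\}$. Suppose $\mathbb E\exp(\|\epsilon\|^2/\sigma_0^2)\le2$ for a known $\sigma_0$, and some neighborhood of $(x,z^*)$ in $U$ has coverage $w$. Then $r$, $\sigma$ and $\kappa_N$ can be chosen so that, whenever $\ell/n$ is small enough, the following hold with probability at least $1-\alpha$.*

*(a) For $m=1$ and every such error law,*
$$\hat v_n(x)-v^*(x)\le CL_1\max_js^*\big(P_j,20K\ell/(nw)\big)\le C'L_1\big(\ell/(nw)\big)^{\beta/(d+2\beta)}.$$

*(b) If every block has order $\mu$, and $\iota$ is small enough when $m>1$, then*
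$$\hat v_n(x)-v^*(x)\le CL_1\big(\ell/(nw)\big)^{\beta/(d+\mu\beta)}.$$

*The same bounds hold for $g(\hat z_n(x),x)-v^*(x)$. The constants $C,C'$ do not depend on $n$, $\alpha$, $w$ or the neighborhood.*

*Proof.* Choose $r$ with $\gamma>\gamma_0$. Fix a dyadic cube $V\ni(x,z^*)$ inside the neighborhood. By (3.3) and Lemma 3.2, the conditions of Theorem 3.5(ii) hold when $\ell/n$ is small.

Fix $\gamma'\in(\max\{d_y,2\},\gamma)$. Under our tail bound, [5, Theorem 2] implies that the empirical law of $N$ errors is at $d_{W,1}$-distance at least $t\in(0,1]$ from $P_\epsilon$ with probability at most $C\exp(-Nt^{\gamma'}/C)$. For $N=\lfloor nw|V|/10\rfloor$, we may thus take $\kappa_N=O((\ell/N)^{1/\gamma'})$. By the lower bound in (3.3), this is $o(s_j)$. Now apply (3.4), (3.3) and Lemma 3.2. ∎

Since $\alpha$ may be exponentially small, part (b) also yields a solution guarantee. Suppose that all decisions at distance at least $t$ from the optimal set have gap at least $\Delta$, where $\Delta>0$ is small. Choose $\alpha$ so that $\ell=\lfloor c_3nw\Delta^{\gamma+\mu}\rfloor$ for a small constant $c_3$. Then $\hat z_n(x)$ is within distance $t$ of the optimal set, except with probability $O(n^3\exp(-c_3nw\Delta^{\gamma+\mu}))$.

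Joint treatment of the coordinates can change the exponent. The uniform law on a ball in $\mathbb R^4$ has order $1$. Its marginal densities, proportional to $(1-t^2)_+^{3/2}$, have order $2$.

## 4. Calibration Algorithm

The algorithm first learns the smoothed error density up to a translation, which does not affect residuals-based scenarios. It then uses this density to test local polynomials. Distant translates of a density can look alike, so these tests need not identify $f^*$ locally. The continuity of $f^*$ resolves that ambiguity.

### 4.1. Two Auxiliary Results

Suppose that, given the past and $u^k$, the observation $\tilde y^k$ has density $\varphi(\cdot|u^k)$. Let $\varphi_1,\dots,\varphi_M$ be positive candidate densities, defined for $u$ in a set $B$. Fix a tolerance $h>0$ and a level $\ell'>0$.

Put $H_{ij}(u):=H(\varphi_i(\cdot|u),\varphi_j(\cdot|u))$. Summing over those $k$ with $u^k\in B$ and $H_{ij}(u^k)\ge16h$, define

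$$S_{ij}:=\sum_kH_{ij}(u^k)^2,\qquad T_{ij}:=\sum_k\frac{\varphi_i-\varphi_j}{\varphi_i+\varphi_j}(\tilde y^k|u^k).$$

Candidate $i$ *survives* if $T_{ij}>0$ for every $j$ with $S_{ij}>256(\ell'+\log M)$. This is a version of Birgé's selection by tests [2], using the statistic of [19]. Discarding points where the candidates are close removes the need for an upper bound on the design density.

**Lemma 4.1.** *Any two survivors satisfy $S_{ij}\le256(\ell'+\log M)$. A candidate $i$ with $\sup_{u\in B}H(\varphi(\cdot|u),\varphi_i(\cdot|u))\le h$ survives with probability at least $1-e^{-\ell'}$.*

*Proof.* The first claim follows from $S_{ij}=S_{ji}$ and $T_{ij}=-T_{ji}$.

For the second, fix $j$ and a point $u$ that enters the sums. Put $\psi=(\varphi_i-\varphi_j)/(\varphi_i+\varphi_j)$ and $D=\int\psi^2(\varphi_i+\varphi_j)$. Then $|\psi|\le1$, $\int\psi\varphi_i=D/2$ and $D\ge H_{ij}^2$. Moreover,

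$$\|\psi\sqrt\varphi\|_2\le\sqrt D+h,\qquad\Big|\int\psi(\varphi-\varphi_i)\Big|\le h(2\sqrt D+h)\le D/4+5h^2.$$

Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we obtain

$$\int e^{-\psi/16}\varphi\le1-D/128+h^2\le1-H_{ij}^2/256.$$

Iterated conditioning gives $\mathbb E\exp(S_{ij}/256-T_{ij}/16)\le1$. Markov's inequality and a union bound over $j$ finish the proof. ∎

The next lemma uses the finite-difference identity behind the self-correction of polynomials [16]. It does not require $|t|_q$ to increase with $\|t\|$.

**Lemma 4.2.** *Let $q$ be a density on $\mathbb R^m$, $B$ a cube, and $\pi:B\to\mathbb R^m$ a polynomial map of degree at most $b$. With $C_0:=2^{b+1}(b+1)^d$,*

$$\sup_{u\in B}|\pi(u)|_q\le\frac{C_0}{|B|}\int_B|\pi(u)|_q\,du.$$

*Proof.* For $u,u'\in B$,

$$\pi(u)=\sum_{i=1}^{b+1}(-1)^{i+1}\binom{b+1}{i}\,\pi\Big(u+\frac{i}{b+1}(u'-u)\Big).$$

The coefficients are integers, so evenness and subadditivity of $|\cdot|_q$ apply. Average over $u'$ uniform on $B$. Each argument on the right is then uniform on a subcube of $B$ with relative volume at least $(b+1)^{-d}$. ∎

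### 4.2. Algorithm and Analysis

Fix a window $(V,N)$ and a block with error law $P$. In this subsection, $f^*$, $y^k$ and $\epsilon^k$ refer to that block.

The algorithm has three constants, chosen in this order: a large $C_1\ge G$, a small $\theta\le1/(4\sqrt m)$, and a large $K\ge4$. Generic constants $C$ depend only on $(\beta,L,d,m,\sigma,r,\iota)$. Constants $C_\theta$ may also depend on $\theta$. Neither depends on $K$.

Put $a:=K\ell|V|/N$, and let

$$\mathcal S:=\{s\le1\text{ dyadic}:\ s^\gamma\ge a,\ \ s^{\gamma-\gamma_0}\le|V|\}.$$

For $s\in\mathcal S$, set $\eta:=\sqrt{as^{-\gamma}}$ and $h:=C_1\theta\eta$. Then

$$n^{-2}\le s^\gamma\le|V|,\qquad N\ge K\ell,\qquad N\eta^2=K\ell|V|s^{-\gamma}\ge K\ell s^{-\gamma_0}.\tag{4.1}$$

In particular, $\mathcal S$ has at most $2n$ elements.

At scale $s$, split $V$ into congruent cubes $B$, called cells, with $|B|\ge(\theta s)^\gamma/C$. Taylor's theorem and rounding of coefficients allow us to choose the cells together with lists $\Pi_B$ of at most $(C/(\theta s))^C$ polynomial maps of degree at most $b$. On each cell, every member of $\mathcal H(3L)$ is within $\theta s/2$ of a listed map.

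Choose one function for each combination of listed maps that occurs. This gives $\theta s$-nets $\mathcal N_1\subset\mathcal H(L)$ and $\mathcal N_3\subset\mathcal H(3L)$ of these classes in the uniform norm on $V$. By (4.1),

$$\log\#\Pi_B+\log\#\{\text{cells}\}\le C_\theta\ell,\qquad\log\#\mathcal N_1\le C_\theta\ell|V|s^{-\gamma}.\tag{4.2}$$

**Algorithm 1.** Split $I_W$, in time order, into $\ell$ groups of size $\lfloor N/(2\ell)\rfloor$ and a remainder of size at least $N/2$. Draw independent $\zeta^k\sim\lambda$. At scale $s$, all tests use $\tilde y^k=y^k+s\zeta^k$. For $s\in\mathcal S$ in increasing order:

1. For each $f\in\mathcal N_1$ and each group $I$, form
$$q_{f,I}(y):=\frac1{\#I}\sum_{k\in I}\lambda_s\big(y-y^k+f(u^k)\big).$$
2. Using the remainder, test the candidates $q_{f,I}(y-f(u))$ on $V$ with tolerance $h$ and level $\ell$. Let $\hat q$ be the density $q_{f,I}$ of a survivor. If there is none, or if $\max_\omega|\tau_0s\omega|_{\hat q}<\tau_0\eta/12$, go to the next scale.
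3. Using the observations $k>n/2$, test the candidates $\hat q(y-\pi(u))$, $\pi\in\Pi_B$, on each cell $B$, with tolerance $18h$ and level $\ell+\log\#\{\text{cells}\}$. Let $\mathcal C$ be the set of $f\in\mathcal N_3$ that are, on every cell, within $2\theta s$ of a surviving polynomial. Stop, and return any $\hat f\in\mathcal C$ together with
$$\hat\rho:=2\theta s+\max_{f\in\mathcal C}\operatorname{osc}_V(\hat f-f).$$

If Step 3 is never reached or $\mathcal C$ is empty, return $\hat f=0$ and $\hat\rho=2L\sqrt m$.

The fit $\hat f_W$ stacks the block fits, and $\hat\rho_W$ is the Euclidean norm of the vector of block values $\hat\rho$.

**Proposition 4.3.** *Suppose Assumption 3.3 holds, and let $s^*=s^*(P,a)$. The constants can be chosen so that, outside an event of probability $6ne^{-\ell}$, the following hold whenever the window is available.*

*(a) $\operatorname{osc}_V(\hat f-f^*)\le\hat\rho$.*

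*(b) If $V$ has coverage $N/(n|V|)$, $s^*\in\mathcal S$, and $P$ is isotropic up to $s^*$, then $\hat\rho\le s^*$.*

*Proof.* First fix $s\in\mathcal S$ with $s\le s^*$, and write $q=q_s$.

*Step 1 produces a good candidate.* Take $f\in\mathcal N_1$ within $\theta s$ of $f^*$ on $V$. For a group $I$, put

$$t_k=f^*(u^k)-f(u^k),\qquad\bar q=\frac1{\#I}\sum_{k\in I}q(\cdot-t_k).$$

By (3.1) and convexity, $H(\bar q,q)\le G\theta\eta$. By Lemma 3.1(a), $q/e\le\bar q\le eq$.

For each $y$, the terms $\lambda_s(y-\epsilon^k-t_k)-q(y-t_k)$ are martingale differences with conditional variance at most $es^{-m}q(y)$. Bound the Hellinger integrand by $(q_{f,I}-\bar q)^2/\bar q$ on the ball of radius $R$, and by $q_{f,I}+\bar q$ outside it. Conditionally on the earlier groups,

$$\mathbb E\,H^2(q_{f,I},\bar q)\le\frac{e^2(2R/s)^m}{\#I}+2e\int_{\|y\|>R}q.$$

Take $R=2\sigma\theta^{-1}s^{-2/r}$. By (4.1), the first term is at most $C_\theta\ell s^{-\gamma_0}/N\le C_\theta\eta^2/K$, which is at most $\theta^2\eta^2$ for large $K$. Markov's inequality, applied to $\epsilon$ and to $s\zeta$, bounds the second term by $C\theta^2s^2$. Lemma 3.1(a) and (3.1) give $s^2\le C\eta^2$.

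Thus, for a constant $C_1$ independent of $\theta$ and $K$, each group satisfies $H(q_{f,I},q)\le h$ with conditional probability at least $2/3$. Some group does so with probability at least $1-e^{-\ell}$. Enlarging $C_1$ by $G$, its candidate is within $h$ of the true density $q(\cdot-f^*(u))$ for all $u\in V$.

*Step 2 learns $q$ up to a translation.* By Lemma 4.1, this good candidate survives with conditional probability at least $1-e^{-\ell}$. By (4.1) and (4.2), its statistic $S$ against the selected survivor $\hat q(\cdot-f_0(u))$ is at most $C_\theta N\eta^2/K$.

There are at least $N/2$ test points. For large $K$, the two candidates must therefore be within $16h$ at some point $u_0$. Define

$$f^\circ:=f^*-f^*(u_0)+f_0(u_0)\in\mathcal H(3L).$$

Translation invariance of $H$ gives, for all $u$ and $t$,

$$H\big(\hat q(\cdot-f^\circ(u)-t),\,q(\cdot-f^*(u)-t)\big)\le17h,\qquad\big||t|_{\hat q}-|t|_q\big|\le34h.\tag{4.3}$$

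These conclusions hold at all scales $s\le s^*$ in $\mathcal S$, except with probability $4ne^{-\ell}$. Assume that they do.

*The search does not pass $s^*$.* Choose $\theta$ so that $34h\le\tau_0\eta/24$. If $s^*\in\mathcal S$, then (3.2) and (4.3) show that Step 3 is reached no later than $s^*$. If $s^*\notin\mathcal S$, then all scales in $\mathcal S$ are below $s^*$, because $s^*\ge a^{1/\gamma}$ and $\gamma\ge\gamma_0$.

The default output always satisfies (a). We may therefore suppose that Step 3 is reached at some $s\le s^*$. Condition on the first half of the sample and its variables $\zeta^k$. These determine $s$, $\hat q$ and $f^\circ$.

*Proof of (a).* On each cell, choose a listed polynomial within $\theta s$ of $f^\circ$. By (4.3) and (3.1), its candidate is within $17h+G\theta\eta\le18h$ of the truth. By Lemma 4.1, all these polynomials survive, except with probability $e^{-\ell}$. Then $\mathcal C$ contains a function within $\theta s$ of $f^\circ$. Since $f^\circ-f^*$ is constant, (a) follows.

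*Proof of (b).* For $\pi,\pi'\in\Pi_B$, put $\Phi(u)=|\pi(u)-\pi'(u)|_{\hat q}$, and write $h'=18h$. Suppose $\sup_B\Phi\ge32C_0h'$. Lemma 4.2 and Jensen's inequality give

$$\frac1{|B|}\int_B\Phi^2\,\mathbf 1\{\Phi\ge16h'\}\ge(32h')^2-(16h')^2\ge h^2 .$$

The statistic $S$ of this pair is a sum of at least $n/2$ terms in $[0,2]$, counting discarded points as zero. By coverage, each term has conditional mean at least $N|B|h^2/(n|V|)$. Since $e^{-t/2}\le1-t/4$ on $[0,2]$,

$$\mathbb Ee^{-S/2}\le\exp\Big(-\frac{N|B|h^2}{8|V|}\Big)\le e^{-K\ell/C_\theta}.$$

By (4.2), the survival threshold and the logarithm of the total number of pairs are both at most $C_\theta\ell$. For large $K$, except with probability $e^{-\ell}$, every such pair exceeds the threshold. Any two survivors on a cell then satisfy $\sup_B\Phi<32C_0h'$.

By (3.1) and (4.3), $|t|_{\hat q}\le36h$ for $\|t\|\le2\theta s$. Hence, for $f\in\mathcal C$ and $F=\hat f-f$, subadditivity gives

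$$|F(u)-F(u')|_{\hat q}\le C\theta\eta\qquad\text{for all }u,u'\in V.\tag{4.4}$$

On the other hand, the criterion in Step 2, together with (4.3) and Lemma 3.1(b), gives $\sqrt{J(s)}\ge\eta/12$. Put $\tau_1=\iota\tau_0/12$. Isotropy, Lemma 3.1(c) and (3.1) show that every $t$ with $\|t\|=\tau_1s$ satisfies

$$|t|_{\hat q}\ge\iota\tau_1\eta/72-34h.\tag{4.5}$$

Choose $\theta$ so small that the right side of (4.5) exceeds that of (4.4). Then $\|F(u)-F(u')\|$ never equals $\tau_1s$. This function is continuous on the connected set $V\times V$ and vanishes on the diagonal. Hence $\operatorname{osc}_VF<\tau_1s$, and $\hat\rho\le(2\theta+\tau_1)s\le s^*$.

The total failure probability is at most $(4n+2)e^{-\ell}\le6ne^{-\ell}$. ∎

## 5. Lower Bounds

In this section, $d_y=m$, $\mathcal Z=[0,1]^{d_z}$ and $c(z,y)=y_1$. The covariate $x$ is fixed, and the design points are independent and identically distributed. Their density is at most $w$ on a neighborhood of some point $(x,z_1)$.

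Let $\Lambda$ be smooth and supported in the open unit ball of $\mathbb R^d$, with $0\le\Lambda\le1=\Lambda(0)$. For $\rho>0$, put $R=(C\rho)^{1/\beta}$, choose $z_2\in\mathcal Z$ with $\|z_2-z_1\|=2R$, and define

$$f_i(u):=-\rho\,\Lambda\big((u-(x,z_i))/R\big)\,e_1,\qquad i=1,2.\tag{5.1}$$

For a large $C=C(\beta,L,d)$ and $\rho$ below some $\rho_0>0$, both functions lie in $\mathcal H(L)$. Their supports in $U$ are disjoint and lie in the neighborhood. The union $B$ of the supports has volume $O(\rho^\gamma)$. No decision has optimality gap below $\rho$ under both functions.

### 5.1. Optimality of the Critical Scale

A decision rule *attains accuracy $\rho$ under the error law $Q$* if, for every $f^*\in\mathcal H(L)$, its gap is below $\rho$ with probability at least $1-\alpha$. The rule may be randomized and may know $Q$ and the design density.

**Theorem 5.1.** *Let $\alpha\le1/8$, and let $\rho\le\rho_0$ with $\rho_0$ small enough.*

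*(a) For each $\vartheta\in(0,1]$ there is $c_4=c_4(\vartheta,\beta,L,d,m)>0$ with the following property. If $P$ has finite variance and*
$$\rho\le s^*\big(P,\,c_4\log(1/\alpha)/(nw)\big),$$
*then there is a centered logistic law $\nu$ with $\int\|t\|^2d\nu\le(\vartheta\rho)^2$ such that no rule attains accuracy $\rho$ under $P*\nu$.*

*(b) If $P$ has order $\mu$, there is $c_5>0$ such that no rule attains accuracy $\rho\le c_5(\log(1/\alpha)/(nw))^{1/(\gamma+\mu)}$ under $P$ itself.*

*Proof.* Under an error law $Q$, let $H_1$ be the Hellinger distance between the laws of one observation under $f_1$ and $f_2$. Then

$$H_1^2\le Cw\rho^\gamma\sup_{\|t\|\le\rho}|t|_Q^2,$$

and $H_1^2\le1$ for small $\rho_0$. By Le Cam's inequality, the two error probabilities of any test sum to at least $\frac12(1-H_1^2/2)^{2n}\ge\frac12e^{-2nH_1^2}$. A rule attaining accuracy $\rho$ gives a test for which this sum is at most $2\alpha$. Hence

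$$nw\rho^\gamma\sup_{\|t\|\le\rho}|t|_Q^2\ge\log(1/\alpha)/C.\tag{5.2}$$

Taking $Q=P$ proves (b).

For (a), take $\nu=\lambda_s$ with $s$ dyadic and $\vartheta\rho/(4\sqrt m)<s\le\vartheta\rho/(2\sqrt m)$. This scale is below the critical one. By Lemma 3.1(b), the left side of (5.2) is at most

$$(\rho/s)^{\gamma+2}\,nws^\gamma J(s)<(4\sqrt m/\vartheta)^{\gamma+2}\,c_4\log(1/\alpha).$$

This contradicts (5.2) for small $c_4$. ∎

The upper bound is stable under such perturbations. Let $m=1$ and $s=s^*(P,a)$, and suppose $\int t^2d\nu\le(\tau_0s/(24G))^2$. By convexity and (3.1), $H(q_s*\nu,q_s)\le\tau_0\eta/24$. Then (3.2) gives $|\tau_0s|_{q_s*\nu}\ge\tau_0\eta/12$, and Lemma 3.1(b) yields

$$s^*(P*\nu,a/36)\le s^*(P,a).$$

For $\alpha\le1/n$, we have $\ell\asymp\log(1/\alpha)$. Thus, for scalar errors, the regression term in Theorem 3.5(ii) is locally minimax at every law, over these perturbations and up to a constant factor in the sample size. Part (b) shows that the rates in Corollary 3.7(b) are optimal at the unperturbed law, including their dependence on $w$.

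### 5.2. The Threshold for Adaptation

For bounded isotropic errors and a uniform design, Proposition 4.3 with $V=U$ attains the critical scale whenever $\gamma\ge m$. We now show that this condition is necessary. The trade-off between local and pooled observations in the proof resembles the one in likelihood-free testing [8].

**Theorem 5.2.** *Let $\gamma<m$, and let the design be uniform. There are $c_6,c_7>0$ such that, for every large $n$, some finite family of centered laws on $[-1,1]^m$ has the following properties.*

*(a) For $a\asymp\log n/n$, each law is isotropic up to its critical scale, with a fixed $\iota$, and that scale is at most $n^{-1/(\gamma+2)-c_6}$. A rule that knows the law attains this accuracy at risk level $1/n$.*

*(b) Every single rule has gap at least $c_7n^{-1/(\gamma+2)}$ with probability at least $1/4$, for some law in the family and some $f^*\in\mathcal H(L)$.*

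*Proof.* Let $\varphi_0$ be an even density supported on $[-1,1]^m$, with $\sqrt{\varphi_0}$ smooth, that is a positive constant on $[0,1/2]^m$. Let $\Gamma\ne0$ be smooth and compactly supported in $(0,1)^m$, with $|\Gamma|\le1$, $\int\Gamma=0$ and $\int y\Gamma=0$. Set

$$M=\lceil n^{1/(\gamma+2)}\rceil,\qquad\Delta=\frac1{2M},\qquad\upsilon=\min\Big\{1,\frac{m-\gamma}2\Big\},\qquad A^2=\Delta^{2-\upsilon}.$$

For signs $\chi_l\in\{\pm1\}$ indexed by $l\in\{0,\dots,M-1\}^m$, define the centered densities

$$\varphi_\chi(y)=\varphi_0(y)\Big(1+A\sum_l\chi_l\,\Gamma(y/\Delta-l)\Big).$$

(a) For large $n$, we have $A\le1/2$ and $\|\nabla\sqrt{\varphi_\chi}\|_2^2\le C\Delta^{-\upsilon}$. Hence $|t|_{\varphi_\chi}^2\le C\Delta^{-\upsilon}\|t\|^2$.

For small $t$, we have $\|\Gamma(\cdot-t)-\Gamma\|_2^2\ge\|t\|^2/C$. Summing over the $M^m$ separated bumps gives $|t|_{\varphi_\chi}^2\ge\Delta^{-\upsilon}\|t\|^2/C$ for $\|t\|\le\Delta/C$.

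Lemma 3.2 now gives $J_\omega(s)\asymp\Delta^{-\upsilon}s^2$ for $s\le\Delta/C$. Therefore

$$s^*\le C(\Delta^{\upsilon}\log n/n)^{1/(\gamma+2)}=o(\Delta),$$

which proves the claims about the critical scale and isotropy.

A rule that knows the law runs only Step 3 of Algorithm 1, with $V=U$, $N=\lfloor n/2\rfloor$, $s=s^*$ and $\hat q=q_s$. The analysis of that step applies with $f^\circ=f^*$ and does not use $\gamma\ge\gamma_0$. Minimizing the first coordinate of $\hat f(x,\cdot)$ gives a gap of at most $\operatorname{osc}_U(\hat f-f^*)\le s^*$.

(b) Use (5.1) with $\rho=c_8\Delta$, and draw $\chi$ uniformly. Let $\mathbb P_i$ be the resulting law of the data under $f_i$. Obtain $\mathbb Q_i$ from $\mathbb P_i$ by replacing the errors at design points in $B$ with independent draws from $\varphi_0$. Since $f_1=f_2$ outside $B$,

$$H^2(\mathbb Q_1,\mathbb Q_2)\le Cn\rho^{\gamma+2}\le Cc_8^{\gamma+2}.$$

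Condition on the design, and reveal the errors one at a time, starting with those outside $B$. Let $\bar\chi_l$ be the current posterior mean of $\chi_l$. The next error has density $\varphi_{\bar\chi}$, and

$$\mathrm{KL}(\varphi_{\bar\chi}\,\|\,\varphi_0)\le\int\frac{(\varphi_{\bar\chi}-\varphi_0)^2}{\varphi_0}\le CA^2\Delta^m\sum_l\bar\chi_l^2.$$

By Pinsker's inequality and the prior independence of the signs, $\sum_l\mathbb E\bar\chi_l^2$ is at most twice the mutual information between $\chi$ and all $n$ errors. That information is at most $n\max_\chi\mathrm{KL}(\varphi_\chi\|\varphi_0)\le nA^2$.

The expected number of design points in $B$ is at most $Cn\rho^\gamma$. The chain rule and $n\le\Delta^{-\gamma-2}$ therefore give

$$\mathrm{KL}(\mathbb P_i\|\mathbb Q_i)\le Cn^2\rho^\gamma A^4\Delta^m\le Cc_8^\gamma\Delta^{m-\gamma-2\upsilon}\le Cc_8^\gamma .$$

For small $c_8$, the total variation distance between $\mathbb P_1$ and $\mathbb P_2$ is thus at most $1/2$. Every rule has gap at least $\rho$ with probability at least $1/4$ under one of these mixtures, and hence under some $(f_i,\varphi_\chi)$. ∎

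## 6. Conclusion and Future Work

We constructed a decision-dependent Wasserstein radius for residuals-based contextual DRO. The certificate is valid for every design. Its gap depends on coverage only near an optimal decision, and its regression term adapts optimally to scalar error laws and to multivariate laws of a given order.

Two questions remain open. The first is whether a polynomial-time calibration can achieve the same guarantee. The second is the optimal radius for dependent error coordinates whose information differs greatly across directions. For such laws our certificate and the coordinatewise bound remain valid, but we have no matching lower bound.
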